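# Storage Limits of Covariance-Based Firing Rate Memories: The Trade-Off Between Load and Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Firing rate networks with a covariance-based synaptic matrix store equally sparse and equally correlated patterns as exact equilibria. Betteti, Baggio, Bullo and Zampieri (2024) gave a sufficient condition for the local stability of these equilibria and left the storage limits open. We bound from both sides the largest asymptotic load, in memories per neuron, at which a suitably chosen set of such memories is locally exponentially stable.

Suppose that the average activity $p$ is a fraction with prime power denominator, that the activation function is steeper at the high firing rate than at the low one, and that a memory stored alone is stable. The optimal load then depends only on $p$ and on an inverse gain $\tau$. It equals $1$ for $\tau>1$ and drops to exactly $1-p$ at $\tau=1$. For $p<\tau\le1$ it lies between $\big(\sqrt{\tau(1-p)}-\sqrt{p(1-\tau)}\big)^2$ and $\min\{\tau,1-p\}$, hence within $\sqrt p$ of $\tau$. For $\tau\le p$, two memories are already too many. When $1/p$ is a prime power, the optimal load equals $1-p$ throughout $1-p<\tau\le1$. With an inhibitory homeostatic term, the known condition is therefore necessary above load $1-p$ and can be relaxed at every smaller load.

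## 1 Introduction

Storage capacity has been a central question for associative memories since the work of Hopfield (1984). For random patterns, it was computed for the Hebbian rule by Amit, Gutfreund and Sompolinsky (1985), for the projection rule by Kanter and Sompolinsky (1987), and for the sparse covariance rule by Tsodyks and Feigel'man (1988). With graded neurons, a pattern can be an exact equilibrium and still be unstable. Cohen and Lengyel (2025) studied this effect for random graded patterns and minimal-norm weights. Using a random matrix approximation, they found a critical load for stability below the load at which equilibria cease to exist.

Betteti et al. (2024) developed a deterministic theory for firing rate networks, extending the design of Dayan and Abbott (2005, Section 7.4). Their memories have exactly $pn$ active neurons out of $n$, and any two share exactly $p^2n$. They prove that such memories are equilibria and give one condition for stability and another for instability. There is a gap between the two conditions, and neither involves the number of memories. Their explicit construction has $1+1/p$ memories however large the network is, and they name scalability and storage limits as topics for further work.

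This paper asks how far that theory can be pushed when the synaptic rule is kept and the memories are chosen as well as possible. Its contributions are (i) a construction, for a dense set of activities, of $(1-o(1))n$ memories with exact pairwise overlaps and nearly uniform triple overlaps, (ii) a necessary and sufficient stability condition in terms of triple overlaps, and (iii) upper and lower bounds on the number of stable memories at every gain. The bounds are the main result (Theorem 3). They coincide up to and including the critical gain, and their difference vanishes in the sparse limit. The proofs are collected in the Appendix.

**Notation:** $\mathbf 1$ is the all-ones vector, $I$ the identity matrix, and $\|\cdot\|$ the Euclidean or operator norm. For symmetric matrices, $\preceq$ and $\prec$ denote the semidefinite and definite orders, and $\lambda_{\max}$ the largest eigenvalue. $A_{\mathcal D}$ is the principal submatrix of $A$ on the index set $\mathcal D$. $\mathbb F$ is the field with $q$ elements.

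## 2 The covariance-based firing rate model

We study the system
$$\dot x=-x+\Phi(Wx),\qquad x\in\mathbb R^n.\tag{FR}$$

**Assumption 1 (Activation function).** The map $\Phi$ applies a continuous, non-negative, weakly increasing function $\phi$ to each entry. Two currents $\mathrm I_0<\mathrm I_1$ are fixed, with rates $x_0=\phi(\mathrm I_0)<x_1=\phi(\mathrm I_1)$. Near both currents $\phi$ is continuously differentiable, with slopes $d_0=\phi'(\mathrm I_0)$ and $d_1=\phi'(\mathrm I_1)$.

**Assumption 2 (Admissible memories).** For some $p\in(0,1)$, the vectors $\xi^1,\dots,\xi^P\in\{0,1\}^n$ satisfy $\mathbf 1^\top\xi^\mu=pn$ for all $\mu$, and ${\xi^\mu}^\top\xi^\nu=p^2n$ for $\mu\ne\nu$.

We call such a set *admissible* and call $P/n$ its *load*. Admissibility means that the vectors
$$u_0=\frac{\mathbf 1}{\sqrt n},\qquad u_\mu=\frac{\xi^\mu-p\mathbf 1}{\sqrt{np(1-p)}}$$
are orthonormal. In particular $P\le n-1$, which is a form of Fisher's inequality.

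The synaptic matrix of Betteti et al. (2024) is
$$W=\alpha\sum_{\mu=1}^Pu_\mu u_\mu^\top+\gamma\,u_0u_0^\top,\qquad \alpha=\frac{\mathrm I_1-\mathrm I_0}{x_1-x_0},\qquad \gamma=\frac{p\mathrm I_1+(1-p)\mathrm I_0}{px_1+(1-p)x_0}.\tag{1}$$
It sends $\bar\xi^\mu=(x_1-x_0)\xi^\mu+x_0\mathbf 1$ to $(\mathrm I_1-\mathrm I_0)\xi^\mu+\mathrm I_0\mathbf 1$. Hence $\bar\xi^\mu$ is an equilibrium of (FR), with Jacobian
$$-I+D_\mu W,\qquad D_\mu=d_0I+(d_1-d_0)\operatorname{diag}(\xi^\mu).$$

Memory $\mu$ is called *stable* if all eigenvalues of this Jacobian have negative real part, that is, if $\bar\xi^\mu$ is locally exponentially stable. The sufficient condition of Betteti et al. (2024, Theorem 2) is
$$\max\{d_0,d_1\}\max\{\alpha,\gamma\}<1.\tag{2}$$

## 3 Equilibria assignment at high load

### 3.1 Design of the memories

Random patterns meet Assumption 2 only in expectation, so large admissible sets have to be constructed. For the stability analysis we also need to control their triple overlaps.

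**Theorem 1 (Large admissible sets with nearly uniform triple overlaps).** *Let $p=a/q$, where $q$ is a prime power and $1\le a<q$ is an integer, and let $\varepsilon>0$. For all sufficiently large $y$, the interval $[y,(1+\varepsilon)y]$ contains a network size $n$ with the following properties.*

1. *There is an admissible set of load at least $1-\varepsilon$.*
2. *If $p=1/q$, there is an admissible set of load at least $1-p-\varepsilon$ that is* modular*: the neurons split into modules of size $q$, and every memory has exactly one active neuron in each module.*

*In both sets, the number of neurons active in any three distinct memories differs from $p^3n$ by at most $n^{12/13}$.*

Orthogonality is usually obtained by changing signs. When $p\ne1/2$ this is unavailable, since negating a centered pattern turns its activity into $1-p$. Our construction starts from an orthogonal design with signs and replaces them by translations in $\mathbb F$, which preserve activity. Many copies of the resulting array are then placed in mutually orthogonal subspaces.

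The first step adapts the use of quadratic forms in constructions of generalized Hadamard matrices (Butson, 1962; de Launey and Dawson, 1994). The second follows Wallis (1971) and McFarland (1973).

### 3.2 The classical cases

For $p=a/q$, linear orthogonal arrays give admissible sets with $P=(n-1)/(q-1)$ (Rao, 1947). Load close to one is classical for special activities. Hadamard matrices provide it for $p=1/2$. The symmetric designs of Mitchell (1979) and Rajkundlia (1983), padded with $q-1$ silent neurons, provide it for $p=1/q$ when $q$ and $q-1$ are both prime powers. Ionin and Shrikhande (2006) survey further families.

These existence results prescribe pairwise overlaps. As we show next, pairwise overlaps do not decide stability once (2) fails.

## 4 Stability analysis

### 4.1 On the exact condition for local stability

Let $\lambda_\star$ be the larger of the two real eigenvalues of
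$$\begin{bmatrix}d_1\big((1-p)\alpha+p\gamma\big)&d_1(1-p)(\gamma-\alpha)\\ d_0\,p(\gamma-\alpha)&d_0\big(p\alpha+(1-p)\gamma\big)\end{bmatrix}.\tag{3}$$
For each memory $\mu$, define the *triple overlap matrix* $T_\mu$, indexed by the other memories, by
$$(T_\mu)_{\nu\nu'}=\frac{\sum_i\xi_i^\mu\xi_i^\nu\xi_i^{\nu'}-p^3n}{np(1-p)}.\tag{4}$$

**Theorem 2 (Exact stability condition).** *Under Assumptions 1 and 2, the matrix $T_\mu$ has diagonal entries $p$ and satisfies $0\preceq T_\mu\preceq I$. Memory $\mu$ is stable for the synaptic matrix (1) if and only if*
$$\lambda_\star<1\qquad\text{and}\qquad\alpha\big(d_0I+(d_1-d_0)T_\mu\big)\prec I.$$

The first inequality says that a memory stored alone is stable. The instability condition of Betteti et al. (2024) tests the diagonal entries of (3), so it concerns only this inequality. The second inequality describes the interference from the other memories. When $d_0<d_1$, it reads
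$$\lambda_{\max}(T_\mu)<\tau,\qquad \tau:=\frac{\alpha^{-1}-d_0}{d_1-d_0}.\tag{5}$$
We call $\tau$ the *inverse gain*, since $\tau=1/(\alpha d_1)$ when $d_0=0$.

### 4.2 On the number of stable memories

Fix $\phi$, the two currents, and $p$. Let $n^*(P)$ be the least network size that carries an admissible set of $P$ memories, all of them stable. Put $n^*(P)=\infty$ if there is none. The lower and upper *capacities* are
$$\underline C=\liminf_{P\to\infty}\frac P{n^*(P)},\qquad\overline C=\limsup_{P\to\infty}\frac P{n^*(P)}.$$
For $0<p<\tau\le1$, set
$$\Lambda(p,\tau)=\Big(\sqrt{\tau(1-p)}-\sqrt{p(1-\tau)}\Big)^2.$$

**Theorem 3 (Capacity as a function of gain).** *Let Assumption 1 hold with $d_0<d_1$ and $\lambda_\star<1$. Let $p=a/q\in(0,1)$, where $a$ is an integer and $q$ is a prime power.*

1. *If $\tau>1$, then $\underline C=\overline C=1$.*
2. *If $p<\tau\le1$, then*
$$\Lambda(p,\tau)\le\underline C\le\overline C\le\min\{\tau,1-p\}.$$
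*In particular, $\underline C=\overline C=1-p$ at $\tau=1$.*
3. *If $\tau\le p$, then no admissible set with $P\ge2$ contains a stable memory.*
4. *If $p=1/q$, then $\underline C=\overline C=1-p$ for $1-p<\tau\le1$. Moreover, $\underline C\ge(1-p)\,\Lambda\big(\frac p{1-p},\frac\tau{1-p}\big)$ for $p<\tau\le1-p$.*

*The upper bounds and part 3 hold for every $p$ and at every finite size. Precisely, if $\tau\le1$, $P\ge2$ and at least one memory is stable, then $\tau>p$ and $P\le\min\{\tau,1-p\}\,n$.*

**Remark 1 (How far condition (2) can be relaxed).** Let $d_0<d_1$ and $\gamma\le0$. Then (2) is equivalent to $\tau>1$, so it is necessary for every admissible set of load above $1-p$.

In the other direction, $\tau>1-p$ already implies $\lambda_\star<1$ (see the Appendix), and $\Lambda(p,\tau)\to1-p$ as $\tau\to1$. For the activities in Theorem 3, every load below $1-p$ is therefore attainable on an interval of gains where (2) fails.

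**Remark 2 (Sparse and balanced memories).** Write $\tau=\sin^2\theta$ and $p=\sin^2\psi$ with $0<\psi<\theta\le\pi/2$. Then $\Lambda=\sin^2(\theta-\psi)$ and $\tau-\Lambda=\sin\psi\,\sin(2\theta-\psi)$. Part 2 thus gives
$$\tau-\sqrt p\le\underline C\le\overline C\le\tau.$$
For sparse memories, the capacity is close to the inverse gain. For $p=1/2$, the theorem determines it completely: it is $1$, $1/2$ or $0$ according as $\tau>1$, $1/2<\tau\le1$ or $\tau\le1/2$. The middle value is attained by the classical folded Hadamard designs.

**Remark 3 (The case $d_0>d_1$).** Complementing all memories replaces $p$ by $1-p$ and $T_\mu$ by $I-T_\mu$. So Theorem 3 also covers $d_0>d_1$, with $1-p$ in place of $p$ in parts 1–4 and the two slopes exchanged in (5).

The lower bound in part 2 comes from storing a random subset of the memories of Theorem 1. The function $\Lambda$ inverts the upper edge of the law of Wachter (1980). Haikin, Zamir and Gavish (2017) observed this law in random subsets of structured frames, and Kunisky (2023) proved general convergence theorems for it. Stability requires that no single eigenvalue escape, so the Appendix proves the edge estimate in the form we need.

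## 5 Illustrative examples

### 5.1 Memories with a common core

The $P=1+1/p$ deterministic memories of Betteti et al. (2024) share one set of $p^2n$ neurons and are otherwise disjoint. Every entry of $T_\mu$ then equals $p$, so
$$\lambda_{\max}(T_\mu)=p(P-1)=1.$$
This is the worst possible value. For $d_0<d_1$ and $\gamma\le\alpha$, these memories are stable exactly when (2) holds. This is consistent with the close agreement between (2) and the simulations in that paper. By Theorem 3, the agreement depends on the choice of memories.

### 5.2 Rectified activation functions

Let $x_0=d_0=0<d_1$, as in the design of Dayan and Abbott (2005). Then
$$\lambda_\star=\max\Big\{0,\frac{d_1\mathrm I_1}{x_1}\Big\},\qquad\frac1\tau=\alpha d_1=\frac{d_1(\mathrm I_1-\mathrm I_0)}{x_1}.$$
Lowering $\mathrm I_0$ raises the gain and leaves $\lambda_\star$ unchanged. For $\lambda_\star<1$ and $p=1/5$, the activity simulated by Betteti et al. (2024), Theorem 3 gives these bounds.

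| Gain $\alpha d_1$ | below $1$ | in $[1,1.25)$ | $1.25$ | $2$ | at least $5$ |
|---|---|---|---|---|---|
| Capacity at least | 1 | 0.8 | 0.6 | 0.11 | 0 |
| Capacity at most | 1 | 0.8 | 0.8 | 0.5 | 0 |

At gain $1.2$, the six memories with a common core are all unstable, while the same rule can keep almost $0.8n$ modular memories stable.

## 6 Conclusion

For activities with prime power denominator, the covariance rule stores almost one stable memory per neuron whenever the condition of Betteti et al. (2024) holds. Under the hypotheses of Theorem 3, reaching the critical gain lowers the capacity by exactly $p$. The capacity then stays positive until $\tau$ reaches $p$.

Two questions remain open. The bounds do not match for $p<\tau<1$ outside the range settled in part 4, and the construction does not cover denominators such as $6$ or $10$. The lower bounds concern the local stability of designed memories. They give no estimate of basins of attraction or of the number of spurious equilibria.

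## Appendix

### The construction of templates

Throughout, $\chi$ denotes a nontrivial additive character of $\mathbb F$. For $S\subset\mathbb F$, put $\hat S(\chi)=\sum_{s\in S}\chi(s)$. If $|S|=a$, Fourier inversion and Parseval's identity give
$$1_S(s)-p=\frac1q\sum_\chi\hat S(\chi)\overline{\chi(s)},\qquad\sum_\chi|\hat S(\chi)|^2=a(q-a).\tag{6}$$

A *template of index $k$* is a $w\times w$ array of $a$-element sets $S_{ij}\subset\mathbb F$, with $w=(q-1)k$, such that for every $\chi$
$$\sum_{i=1}^w\hat S_{ij}(\chi)\overline{\hat S_{ij'}(\chi)}=k\,a(q-a)\,\delta_{jj'}.\tag{7}$$

**Lemma 1 (Existence of templates).** *There is an integer $k_0=k_0(q)$ with the following property. If $h$ is a multiple of $4$ and the order of a Hadamard matrix, there is a template whose index is $k_0h$ times a power of $q^4$.*

*Proof.* We use the following case of the theorem of Ghaderpour and Kharaghani (2014). For every $l$ and all sufficiently large $t$, there is a square matrix $O$ of order $2^tl$, with entries in $\{\pm z_1,\dots,\pm z_l\}$ for commuting variables $z_i$, such that $O^\top O=2^t(\sum_iz_i^2)I$.

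Take $l=q-1$, put $k_0=2^t$, and index the variables by $\lambda\in\mathbb F\setminus\{0\}$. A Kronecker product with the Hadamard matrix gives a matrix of order $N=(q-1)k_0h$ with
$$O_{rc}=(-1)^{\rho(r,c)}z_{\lambda(r,c)},\qquad \rho(r,c)\in\{0,1\},\qquad O^\top O=k_0h\Big(\sum_\lambda z_\lambda^2\Big)I.$$

*Step 1: one sign.* On $\mathbb F^2$, let $f_0(x)=x_1x_2$, and let $f_1$ be the norm form of the quadratic extension of $\mathbb F$. The norm takes the value $0$ once and every other value $q+1$ times. Therefore
$$\sum_x\chi(f_\rho(x))=(-1)^\rho q,\qquad\rho\in\{0,1\}.$$
Both polar forms $b_\rho(x,y)=f_\rho(x+y)-f_\rho(x)-f_\rho(y)$ are nondegenerate. Choose linear maps $A_\rho$ with $b_\rho(A_\rho y,x)=y\cdot x$, and define
$$\vartheta_{\rho0}(x,y)=x\cdot y-f_\rho(A_\rho y),\qquad\vartheta_{\rho1}(x,y)=f_\rho(x+y).$$
Expanding the quadratic form shows that
$$\vartheta_{\rho1}(x,y')-\vartheta_{\rho0}(x,y)=f_\rho(x+y'-A_\rho y)+y\cdot y'.$$

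Let $H_{\rho\sigma}=q^{-1}[\chi(\vartheta_{\rho\sigma}(x,y))]_{x,y}$ and $F=q^{-1}[\chi(x\cdot y)]_{x,y}$. The Fourier matrix $F$ is unitary. So is $H_{\rho0}$, which differs from it by column phases. Applying $\chi$ to the last identity and summing over $x$ gives $H_{\rho0}^*H_{\rho1}=(-1)^\rho F$. Hence
$$H_{\rho\sigma}=(-1)^{\rho\sigma}H_{\rho0}F^\sigma,\qquad\rho,\sigma\in\{0,1\}.$$

*Step 2: all signs.* For $x,y\in(\mathbb F^2)^N$, put
$$\Theta_{rc}(x,y)=\sum_{l=1}^N\vartheta_{\rho(r,l),\,\delta_{lc}}(x_l,y_l).$$
These functions do not depend on $\chi$. By Step 1,
$$\big[\chi(\Theta_{rc}(x,y))\big]_{x,y}=q^N(-1)^{\rho(r,c)}U_rV_c,$$
where $U_r=\bigotimes_lH_{\rho(r,l),0}$ and $V_c=\bigotimes_lF^{\delta_{lc}}$ are unitary.

*Step 3: the sets.* Choose $S\subset\mathbb F$ with $|S|=a$ and $S=-S$. Any set works in characteristic two. Otherwise take $\lfloor a/2\rfloor$ pairs $\{s,-s\}$, together with $0$ if $a$ is odd. Define
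$$S_{(r,x),(c,y)}=\lambda(r,c)S+\Theta_{rc}(x,y).$$

Fix $\chi$ and substitute $z_\lambda=\sum_{s\in S}\chi(\lambda s)$. These numbers are real, and $\sum_\lambda z_\lambda^2=a(q-a)$ by (6). The matrix $Z=[\hat S_{ij}(\chi)]$ has $(r,c)$ block $q^NO_{rc}U_rV_c$. Consequently
$$Z^*Z=q^{2N}k_0h\,a(q-a)\,I.$$
This is (7) with $k=k_0hq^{2N}$ and $w=Nq^{2N}=(q-1)k$. Since $N$ is even, $q^{2N}$ is a power of $q^4$. ∎

### The construction of the memories

*Proof of Theorem 1.* Fix a template of index $k$ and order $w$. For a large integer $m$, put
$$Q=q^m,\qquad M=Q^2,\qquad L=\frac{M-1}{q-1},\qquad n=kM^2.$$
Call a nonzero vector over $\mathbb F$ *normalized* if its first nonzero coordinate is $1$.

*Step 1: labels.* Let $Y$ be an affine plane of order $Q$. It has $M$ points and $Q+1$ parallel classes. For each $j\le w$ and each class $b$, label the $Q$ lines of the class by an independent, uniformly random bijection onto $\mathbb F^m$. Write $\pi_{jb}(y)$ for the label of the line through $y$.

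Let $\mathcal V$ be the set of the $L$ pairs $v=(b,\eta)$ with $\eta\in\mathbb F^m$ normalized, and put $f_{jv}(y)=\eta\cdot\pi_{jb}(y)$. The maps $z\mapsto\chi(\eta\cdot z)$ run once through the nontrivial characters of $\mathbb F^m$. Two distinct points of $Y$ lie on exactly one common line. It follows that
$$\sum_{v}\sum_\chi\chi\big(f_{jv}(y)-f_{jv}(y')\big)=\sum_b\big(Q\,\delta_{\pi_{jb}(y),\pi_{jb}(y')}-1\big)=M\delta_{yy'}-1.\tag{8}$$

*Step 2: neurons and memories.* The neurons are the pairs $(R,x)$, where $R$ is one of $kM=wL+k$ *blocks* and $x\in\mathbb F^{2m}$.

For part 1, let $\mathcal H$ consist of all $L$ normalized vectors of $\mathbb F^{2m}$. For part 2, let it consist of the $M/q$ vectors with first coordinate $1$. The memories are the triples $(g,j,y)$, where $g$ is one of $|\mathcal H|-w$ *groups*, $j\le w$ and $y\in Y$. The load is $(|\mathcal H|-w)(q-1)/M$. As $m\to\infty$, it tends to $1$ in part 1 and to $1-1/q$ in part 2.

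Give the groups pairwise disjoint sets $B_g$ of $k$ blocks each. This is possible because there are fewer than $M$ groups. For each $g$, assign to the $wL$ blocks outside $B_g$ the *addresses* $(i,v)\in\{1,\dots,w\}\times\mathcal V$, bijectively.

In each block $R$, choose pairwise distinct vectors of $\mathcal H$ as follows:

- one vector $h_{Rg}$ for each group with $R\notin B_g$;
- $w$ vectors $h_{Rg1},\dots,h_{Rgw}$ for the group, if any, with $R\in B_g$.

Fewer than $|\mathcal H|$ vectors are needed. Finally, draw independent uniform shifts $\theta_{Rg}\in\mathbb F$.

Neuron $(R,x)$ is active in memory $(g,j,y)$ when
$$\begin{aligned}h_{Rg}\cdot x+\theta_{Rg}-f_{jv}(y)&\in S_{ij}&&\text{if $R\notin B_g$ has address }(i,v),\\ h_{Rgj}\cdot x+\theta_{Rg}&\in S_{11}&&\text{if }R\in B_g.\end{aligned}$$
Every memory has $pM$ active neurons in each block. In part 2, form the modules by varying only the first coordinate of $x$. On a module, $h\cdot x$ runs through $\mathbb F$ for each $h\in\mathcal H$. Since $a=1$, exactly one neuron of the module is active.

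*Step 3: pairwise overlaps.* We compute the inner products of the centered memories $\xi-p\mathbf 1$. Distinct normalized vectors $h,h'$ are linearly independent, so mean-zero functions of $h\cdot x$ and of $h'\cdot x$ are orthogonal. Memories of different groups are therefore orthogonal on every block.

Now consider $(g,j,y)$ and $(g,j',y')$. By (6), the block with address $(i,v)$ contributes
$$\frac M{q^2}\sum_\chi\hat S_{ij}(\chi)\overline{\hat S_{ij'}(\chi)}\;\chi\big(f_{jv}(y)-f_{j'v}(y')\big).$$
Sum over $i$ using (7), and then over $v$ and $\chi$ using (8). The result is
$$kMp(1-p)\,\delta_{jj'}\,(M\delta_{yy'}-1).$$
The $k$ blocks in $B_g$ add $kMp(1-p)\delta_{jj'}$. The total is $np(1-p)\delta_{jj'}\delta_{yy'}$. The set is thus admissible for every outcome of the random choices.

*Step 4: triple overlaps.* For three distinct memories, let $\Delta$ be the average over all neurons of the product of their centered entries. By admissibility, their triple overlap is $(p^3+\Delta)n$.

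Suppose that some group $g$ occurs exactly once among the three. Condition on everything except the shifts $\theta_{Rg}$ of that group. Then $\Delta$ is an average of $kM\ge Q$ independent mean-zero variables in $[-1,1]$, one for each block.

Otherwise the memories are $(g,j,y)$, $(g,j',y')$ and $(g,j'',y'')$. The blocks in $B_g$ contribute at most $1/M$ to $|\Delta|$. Collect the other blocks according to the class $b$ in their address. Up to a factor $1-1/M$, they contribute an average of $Q+1$ independent variables in $[-1,1]$.

The variable of class $b$ is a function of the labels $\pi_{jb}(y)$, $\pi_{j'b}(y')$, $\pi_{j''b}(y'')$. It would have mean zero if these labels were independent and uniform. There are at most three classes in which two of the memories have the same second index and points on a common line. In every other class, the law of the labels is within $3/Q$ of independent uniform labels in total variation. So the average has mean $O(1/Q)$.

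In both cases, Hoeffding's inequality gives $|\Delta|\le Q^{-1/3}+O(1/Q)$ except with probability $2\exp(-Q^{1/3}/2)$. There are at most $n^3$ triples, and $n=kQ^4$ with $k$ fixed. For large $m$, some outcome therefore has $|\Delta|\le n^{-1/13}$ for all triples.

*Step 5: network sizes.* By Lemma 1, each Hadamard order $h$ divisible by $4$ yields the sizes $n=k_0hq^{4t}$ for all large $t$. A Hadamard matrix of order $r+1$ exists for every prime $r\equiv3\pmod4$ (Paley, 1933). By the prime number theorem for arithmetic progressions, we can fix such orders $h_1<\dots<h_J$ with $h_{i+1}\le(1+\varepsilon)h_i$ and $h_J\ge q^4h_1$. The resulting sizes meet every interval $[y,(1+\varepsilon)y]$ with $y$ large. ∎

### The local stability result

*Proof of Theorem 2.* Let $E$ be the matrix with columns $u_\nu$, for $\nu\notin\{0,\mu\}$. Expanding the entries and using Assumption 2 gives
$$T_\mu=E^\top\operatorname{diag}(\xi^\mu)E,\qquad I-T_\mu=E^\top\operatorname{diag}(\mathbf 1-\xi^\mu)E.\tag{9}$$
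Hence $0\preceq T_\mu\preceq I$. By (4), each diagonal entry is $(p^2-p^3)/(p(1-p))=p$.

The plane $\mathcal E=\operatorname{span}\{u_0,u_\mu\}=\operatorname{span}\{\xi^\mu,\mathbf 1-\xi^\mu\}$ is invariant under the symmetric matrices $W$ and $D_\mu$. Therefore $\mathcal E^\perp$ is invariant too.

On $\mathcal E$, we have $W\mathbf 1=\gamma\mathbf 1$ and $W\xi^\mu=\alpha\xi^\mu+p(\gamma-\alpha)\mathbf 1$. So $D_\mu W$ has the matrix (3) in the basis $\xi^\mu,\mathbf 1-\xi^\mu$. Its eigenvalues are real because its off-diagonal entries have non-negative product.

On $\mathcal E^\perp$, the map $D_\mu W$ agrees with $\alpha D_\mu EE^\top$, and the latter vanishes on $\mathcal E$. The nonzero eigenvalues on $\mathcal E^\perp$ are thus those of
$$\alpha E^\top D_\mu E=\alpha\big(d_0I+(d_1-d_0)T_\mu\big).$$
Stability means that all eigenvalues of $D_\mu W$ are smaller than $1$, which proves the theorem. ∎

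To justify Remark 1, let $\gamma\le0$. Then $W\preceq\alpha u_\mu u_\mu^\top$ on $\mathcal E$. On that plane, $D_\mu W$ and $D_\mu^{1/2}WD_\mu^{1/2}$ have the same eigenvalues. Hence
$$\lambda_\star\le\alpha\,u_\mu^\top D_\mu u_\mu=\alpha\big(d_0+(1-p)(d_1-d_0)\big),$$
which is smaller than $1$ when $\tau>1-p$.

### On random principal submatrices

The next proof follows an inverse matrix through rank-one updates, as in the barrier method of Batson, Spielman and Srivastava (2012). The updates are randomized so that they have mean zero.

We use the following consequence of the inequality of Freedman (1975). Suppose a supermartingale has increments bounded by $\delta$ in absolute value and conditional variances summing to at most $V$. Then it rises by $\epsilon$ above its initial value with probability at most $\exp(-\epsilon^2/(2V+4\delta\epsilon))$.

**Lemma 2 (Random restriction).** *Fix $0<p<\tau\le1$, $0<\ell<\Lambda(p,\tau)$ and $c>0$. Let $T$ be a symmetric $N\times N$ matrix with $0\preceq T\preceq I$, diagonal entries $p$, and off-diagonal entries at most $N^{-c}$ in absolute value. Let $\mathcal D$ be a uniformly random set of $\lfloor\ell N\rfloor$ indices. Then $T_{\mathcal D}\prec\tau I$ with probability tending to $1$ as $N\to\infty$, uniformly in $T$.*

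*Proof.* Below, $C$ denotes constants independent of $N$ and $T$.

*Step 1: parameters.* Fix $\ell_1\in(\ell,\Lambda(p,\tau))$, put $b=1-\ell_1$, and define
$$t(\kappa)=p+\ell_1-2p\ell_1+\frac{\ell_1}\kappa+\kappa\,bp(1-p),\qquad\kappa_*=\sqrt{\frac{\ell_1}{bp(1-p)}}.$$
Write $\tau=\sin^2\theta$, $p=\sin^2\psi$ and $\ell_1=\sin^2\zeta$, with angles in $(0,\pi/2]$. Then $\psi+\zeta<\theta$. Hence $t(\kappa_*)=\sin^2(\psi+\zeta)<\tau$ and $\kappa_*p=\tan\psi\tan\zeta<1$.

Fix $\kappa\in(0,\kappa_*)$ with $t(\kappa)<\tau$, and let
$$G_0=I+\kappa(T-pI)\succ0.$$
This matrix has unit diagonal. Since $T^2\preceq T$, the squared off-diagonal entries in each of its rows sum to at most $s:=\kappa^2p(1-p)<\ell_1/b$.

Choose $\epsilon\in(0,1)$ so small that, whenever $|g-1|\le\epsilon$,
$$(1-\epsilon)(1-bg)>\ell\qquad\text{and}\qquad\frac{b\,(s+\epsilon)}{g(1-bg)}\le1.\tag{10}$$

*Step 2: a selection process.* We visit the indices in uniformly random order and either keep or discard each one. Let $\mathcal K$ be the kept indices and $U$ the unvisited ones. Let $A$ be the matrix $(G_0^{-1})_{\mathcal K\cup U}$ with $b$ subtracted from the diagonal entries indexed by $\mathcal K$. We maintain $A\succ0$ and follow
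$$G=(A^{-1})_U,\qquad s_i=\sum_{j\in U\setminus\{i\}}G_{ij}^2.$$
Initially $G=G_0$. Call the state *regular* if, for all distinct $i,j\in U$,

- (a) $\|G\|\le N^{c/4}$;
- (b) $|G_{ij}|\le N^{-c/2}$;
- (c) $|G_{ii}-1|\le\epsilon$;
- (d) $s_i\le s+\epsilon$.

The initial state is regular for large $N$. We stop at the first irregular state or after $\lfloor(1-\epsilon)N\rfloor$ steps. In particular, $|U|\ge\epsilon N$ throughout.

In a regular state, let $k$ be the next index and $g_k$ the corresponding column of $G$. Keep $k$ with probability $1-bG_{kk}$, and discard it otherwise. Discarding replaces $A$ by a principal submatrix. Keeping preserves $A\succ0$ because $bG_{kk}<1$.

By the Sherman–Morrison and Schur complement formulas, the new matrix is
$$G'=(G+\eta\,g_kg_k^\top)_{U\setminus\{k\}},\qquad\eta=\begin{cases}b/(1-bG_{kk})&\text{if $k$ is kept},\\-1/G_{kk}&\text{if $k$ is discarded}.\end{cases}$$
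Given the past and $k$, we have
$$|\eta|\le C,\qquad\mathbb E\eta=0,\qquad\mathbb E\eta^2=\frac b{G_{kk}(1-bG_{kk})}\le\frac1{s+\epsilon}.\tag{11}$$

*Step 3: the state stays regular.* Fix an even integer $m>4/c$. We show that each condition fails in the final state with probability $o(1)$.

(a) The matrix $G+\eta g_kg_k^\top$ is positive semidefinite for both values of $\eta$. By interlacing, $\operatorname{tr}G'^m\le\operatorname{tr}(G+\eta g_kg_k^\top)^m$.

Expand the right side. The terms linear in $\eta$ have mean zero. A term with $r\ge2$ factors $\eta$ has the form $\eta^r\prod_{l=1}^rg_k^\top G^{a_l}g_k$, where $\sum_la_l=m-r$. By Hölder's inequality for the spectral measure of $g_k$, its absolute value is at most
$$C\|g_k\|^{2r-2}\,g_k^\top G^{m-r}g_k\le C(G^{m-r+2})_{kk}\le C\big(1+(G^m)_{kk}\big).$$
Here $\|g_k\|^2=G_{kk}^2+s_k\le C$.

Averaging over $k$ shows that each step multiplies $N+\operatorname{tr}G^m$ by at most $1+C/N$ in conditional expectation. Its final expectation is therefore at most $CN$. By Markov's inequality, (a) fails with probability at most $CN^{1-mc/4}$.

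(b) Let $\Psi=\sum_{i\ne j}G_{ij}^m$. For distinct $i,j,k$, the binomial expansion, (11), Young's inequality and $|G_{ik}|\le1$ give
$$\mathbb E\,(G_{ij}+\eta G_{ik}G_{kj})^m\le G_{ij}^m+CG_{ik}^2\big(G_{ij}^m+G_{kj}^m\big).$$
Sum over $i,j$, average over $k$, and use (d). Each step multiplies $\Psi$ by at most $1+C/N$ in conditional expectation. Initially $\Psi\le CN^{2-mc}$, so (b) fails with probability at most $CN^{2-mc/2}$.

(c) Freeze $G_{ii}$ once $i$ is visited. It is a martingale with increments $\eta G_{ik}^2$, which are bounded by $CN^{-c}$. The conditional variance of one step is at most $C|U|^{-1}\sum_{k\ne i}G_{ik}^4\le CN^{-1-c}$. Freedman's inequality, applied to $\pm G_{ii}$, and a union bound show that (c) fails with probability at most $2N\exp(-N^c/C)$.

(d) Freeze $s_i$ in the same way. Let $B$ be the off-diagonal part of $G$, so that $\|B\|\le2\|G\|$. For $k\ne i$,
$$s_i'-s_i=-G_{ik}^2+2\eta\,G_{ik}(B^2)_{ik}+\eta^2G_{ik}^2\,(s_k-G_{ik}^2).$$
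By (11) and (d), this has non-positive mean. It is bounded by $CN^{-c/2}$ in absolute value, since $|(B^2)_{ik}|\le\sqrt{s_is_k}$.

Moreover, $\sum_k(B^2)_{ik}^2\le\|B\|^2s_i$. The conditional second moment of the increment is thus at most
$$\frac C{|U|}\,N^{-c}\big(s_i+\|B\|^2s_i\big)\le CN^{-1-c/2}.$$
By Freedman's inequality, (d) fails with probability at most $N\exp(-N^{c/2}/C)$.

*Step 4: conclusion.* The inequality $A\succ0$ gives $(G_0^{-1})_{\mathcal K}\succ bI$. The function $x\mapsto1/(1+\kappa(x-p))$ is convex on $[0,1]$, so it lies below its chord. Hence
$$G_0^{-1}\preceq\frac{(1+\kappa(1-p))I-\kappa T}{(1-\kappa p)(1+\kappa(1-p))}.$$
Combining the two inequalities and rearranging gives $T_{\mathcal K}\prec t(\kappa)I\prec\tau I$.

It remains to compare $\mathcal K$ with $\mathcal D$. Realize the decisions by independent uniform variables $\omega_k\in[0,1]$, keeping $k$ when $\omega_k\le1-bG_{kk}$. Let $\mathcal D'$ consist of those $k$, among the first $\lfloor(1-\epsilon)N\rfloor$ indices in the order, with $\omega_k\le1-b(1+\epsilon)$.

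By Step 3, $\mathcal D'\subseteq\mathcal K$ with probability $1-o(1)$. The law of $\mathcal D'$ is invariant under permutations, and (10) gives $|\mathcal D'|\ge\ell N$ with probability $1-o(1)$. So we can couple $\mathcal D$ to satisfy $\mathcal D\subseteq\mathcal D'\subseteq\mathcal K$ with probability $1-o(1)$. ∎

### The capacity result

*Proof of Theorem 3.* By Theorem 2, memory $\mu$ is stable exactly when $t_\mu:=\lambda_{\max}(T_\mu)<\tau$.

*Upper bounds.* We always have $P\le n-1$. Now let $P\ge2$ and $\tau\le1$, and suppose that memory $\mu$ is stable. The diagonal of $T_\mu$ gives $p\le t_\mu<\tau$, which proves part 3.

Each column of $E$ sums to zero on the active neurons of $\xi^\mu$, and also on its inactive neurons. By (9),
$$\operatorname{rank}T_\mu\le pn-1,\qquad\operatorname{rank}(I-T_\mu)\le(1-p)n-1.$$
Since $t_\mu<1$, the second rank equals $P-1$. Hence $P\le(1-p)n$.

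The first rank bound gives $p(P-1)=\operatorname{tr}T_\mu\le t_\mu(pn-1)$. Together with $t_\mu\ge p$, this yields $P\le t_\mu n<\tau n$.

*Lower bounds.* Deleting memories preserves admissibility and replaces each remaining $T_\mu$ by a principal submatrix. It therefore preserves stability. Theorem 1 supplies a network size within a factor $1+\varepsilon$ of any large number. So it suffices to reach each claimed load, up to an arbitrarily small error, at those sizes.

For part 1, we have $t_\mu\le1<\tau$. Every memory of the first set in Theorem 1 is stable.

For part 2, let that set have $N+1\ge(1-\varepsilon)n$ memories, and fix $0<\ell<\Lambda(p,\tau)$. By (4), the off-diagonal entries of each $T_\mu$ are at most $n^{-1/13}/(p(1-p))\le N^{-1/14}$ in absolute value when $n$ is large.

Store a uniformly random subset of $\lfloor\ell N\rfloor+1$ memories. Given that it contains $\mu$, its other members form a uniformly random subset of the remaining $N$ memories. By Lemma 2, memory $\mu$ is then stable with probability $1-o(1)$, uniformly in $\mu$. Some subset therefore has only an $o(1)$ fraction of memories that are not stable. Deleting those leaves an admissible set of load at least $(1-\varepsilon)\ell-o(1)$ in which every memory is stable.

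For part 4, use the modular set of Theorem 1. Any vector $z=Ec$ sums to zero on each module. By the Cauchy–Schwarz inequality, each of its entries satisfies
$$z_i^2\le\Big(1-\frac1q\Big)\sum_{j\text{ in the module of }i}z_j^2.$$
Summing over the active neurons of $\xi^\mu$, one in each module, gives $c^\top T_\mu c\le(1-p)\|c\|^2$. If $\tau>1-p$, all memories of this set are stable, and their load is at least $1-p-\varepsilon$.

If $p<\tau\le1-p$, repeat the argument for part 2 on the modular set. This time apply Lemma 2 to $T_\mu/(1-p)$, with parameters $p/(1-p)$ and $\tau/(1-p)$. ∎

## References

Amit, D. J., Gutfreund, H., and Sompolinsky, H. (1985). Storing infinite numbers of patterns in a spin-glass model of neural networks. *Physical Review Letters*, 55.

Batson, J., Spielman, D. A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41.

Betteti, S., Baggio, G., Bullo, F., and Zampieri, S. (2024). Firing rate models as associative memory: Excitatory-inhibitory balance for robust retrieval. arXiv:2411.07388.

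Butson, A. T. (1962). Generalized Hadamard matrices. *Proceedings of the American Mathematical Society*, 13.

Cohen, U., and Lengyel, M. (2025). Dynamical stability for dense patterns in attractor neural networks. arXiv:2507.10383.

Dayan, P., and Abbott, L. F. (2005). *Theoretical Neuroscience*. MIT Press.

de Launey, W., and Dawson, J. E. (1994). An asymptotic result on the existence of generalised Hadamard matrices. *Journal of Combinatorial Theory, Series A*, 65.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3.

Ghaderpour, E., and Kharaghani, H. (2014). The asymptotic existence of orthogonal designs. *Australasian Journal of Combinatorics*, 58.

Haikin, M., Zamir, R., and Gavish, M. (2017). Random subsets of structured deterministic frames have MANOVA spectra. arXiv:1701.01211.

Hopfield, J. J. (1984). Neurons with graded response have collective computational properties like those of two-state neurons. *Proceedings of the National Academy of Sciences*, 81.

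Ionin, Y. J., and Shrikhande, M. S. (2006). *Combinatorics of Symmetric Designs*. Cambridge University Press.

Kanter, I., and Sompolinsky, H. (1987). Associative recall of memory without errors. *Physical Review A*, 35.

Kunisky, D. (2023). Generic MANOVA limit theorems for products of projections. arXiv:2301.09543.

McFarland, R. L. (1973). A family of difference sets in non-cyclic groups. *Journal of Combinatorial Theory, Series A*, 15.

Mitchell, C. J. (1979). An infinite family of symmetric designs. *Discrete Mathematics*, 26.

Paley, R. E. A. C. (1933). On orthogonal matrices. *Journal of Mathematics and Physics*, 12.

Rajkundlia, D. P. (1983). Some techniques for constructing infinite families of BIBDs. *Discrete Mathematics*, 44.

Rao, C. R. (1947). Factorial experiments derivable from combinatorial arrangements of arrays. *Supplement to the Journal of the Royal Statistical Society*, 9.

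Tsodyks, M. V., and Feigel'man, M. V. (1988). The enhanced storage capacity in neural networks with low activity level. *Europhysics Letters*, 6.

Wachter, K. W. (1980). The limiting empirical measure of multiple discriminant ratios. *Annals of Statistics*, 8.

Wallis, W. D. (1971). Construction of strongly regular graphs using affine designs. *Bulletin of the Australian Mathematical Society*, 4.
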